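\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\ddiv}{div}

\title[Hydrodynamic limit of mean field games of acceleration]{The hydrodynamic limit of mean field games of acceleration with a power-like coupling in phase space}
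\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider first order mean field games on the torus in which the players control their acceleration and pay a local function of their phase-space density $\mu$. This function behaves like $\mu^{q-1}$, where $q>1$, and $q<3$ in dimension one. The Lagrangian is uniformly convex in the velocity with Lipschitz velocity gradient, and the terminal cost is Lipschitz. We let the weight $\eps$ of the acceleration cost go to zero. For every initial density of finite energy, the equilibrium densities converge strongly to a generalized Maxwellian, whose parameters solve a forward-backward system in the position variable. The error is $O(\eps^{1/2})$ for the potential of the game and $O(\eps^{1/4})$ for $\mu^{q/2}$ in $L^2$. Both orders are exact whenever the initial density is not a Maxwellian. Vacuum is allowed, and no regularity of the limit is assumed. We also prove that the limit system is of mean field game type if and only if the Lagrangian is a quadratic polynomial in the velocity.
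\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFG) describe Nash equilibria in large populations of small players \cite{LL,HMC}. In the classical deterministic model each player chooses a velocity. In MFG of acceleration \cite{AMMT,CM1} the velocity is part of the state, and the population solves a kinetic equation. When accelerating becomes cheap the velocity is a fast variable, and one expects a closed system for the positions.

This singular perturbation problem was posed by Mendico \cite{Me} for couplings that are continuous in the Wasserstein distance. The limits obtained there, along subsequences, are the classical MFG system and a MFG of control system. Rates for the value function, for couplings of the same kind, are studied in \cite{CM2}. A different limit, which leads to flocking models, is treated in \cite{BC}.

It is stressed in \cite{Me} that the limit is again a MFG, whereas this structure can be lost in homogenization \cite{CDM,LS}. However, the loss of structure in \cite{CDM,LS} occurs for \emph{local} couplings. For these, convergence is proved there for affine data, or for well-prepared data and a smooth limit. MFG of acceleration with a local coupling were solved by Griffin-Pickering and M\'esz\'aros \cite{GPM} for a fixed acceleration cost. To our knowledge their singular limit has not been determined. It is the subject of this paper.

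We consider, on $(0,T)\times\T^d\times\R^d$, the system
\begin{equation}\label{eq:eps}
\begin{cases}
-\partial_t u^\eps-v\cdot D_xu^\eps+\frac1{2\eps}|D_vu^\eps|^2=L(x,v)+f(\mu^\eps(t,x,v)),\\
\partial_t\mu^\eps+v\cdot D_x\mu^\eps-\frac1\eps\ddiv_v(\mu^\eps D_vu^\eps)=0,\\
\mu^\eps(0)=\mu_0,\qquad u^\eps(T,x,v)=g(x).
\end{cases}
\end{equation}
Its solutions are understood as equilibrium measures on trajectories. We assume that $L$ is uniformly convex in $v$, that $D_vL$ and $g$ are Lipschitz, and that $f'(s)$ is comparable to $s^{q-2}$. Here $q>1$, and $q<3$ if $d=1$. The density $\mu_0$ only has to belong to $L^q$ and to have a finite second moment. We address two questions.

\begin{enumerate}
\item {\bf The limit and the speed of convergence.} In \cite{Me} the players who are at a given point share one velocity in the limit. Here this would have infinite cost. One expects instead that $u^\eps$ forgets $v$ and that all occupied velocities become equally expensive. This gives
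\begin{equation}\label{eq:introM}
\mu^\eps\to M,\qquad f(M)=\big(-\partial_tu-v\cdot D_xu-L(x,v)\big)_+,\qquad u=u(t,x).
\end{equation}
Such profiles play the role of Maxwellians. For quadratic $L$ and a power $f$ they are familiar from kinetic models of isentropic gases \cite{Bo,BV}. The problem is therefore a hydrodynamic limit. The first two moments of $M$ lead to a system
\begin{equation}\label{eq:lim}
\begin{cases}
-\partial_tu+\overline H(x,D_xu,m)=0&\text{in }(0,T)\times\T^d,\\
\partial_tm+\ddiv\big(m\,\overline b(x,D_xu,m)\big)=0&\text{in }(0,T)\times\T^d,\\
m(0)=m_0:=\int\mu_0\,dv,\qquad u(T)=g.
\end{cases}
\end{equation}
\item {\bf The structure of the limit.} As in \cite{CDM,LS}, we say that \eqref{eq:lim} is of MFG type if $\overline b=-D_p\overline H$. We ask for which data this holds.
\end{enumerate}

Under the above assumptions we obtain the following answers.

\begin{enumerate}
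\item {\bf Convergence with the optimal rate.} System \eqref{eq:lim} has a weak solution, the associated $M$ is unique, and
\[
\big\|(\mu^\eps)^{q/2}-M^{q/2}\big\|_{L^2}^2\le C(\sqrt\eps+\eps T),
\]
with $C$ independent of $\eps$ and $T$. The value functions converge too, in $L^1(\mu^\eps_t)$ (Theorem \ref{thm:1}). For fixed $T$, the order $\sqrt\eps$ is exact for \emph{every} $\mu_0$ that is not a Maxwellian (Theorem \ref{thm:2}).

The acceleration estimate in \cite{Me} comes from the Euler--Lagrange equation of a single player. That equation is not available here, because $f(\mu^\eps)$ is a priori only integrable. We work on the limit instead. Our main estimate is a Caccioppoli inequality for the free transport derivative $(\partial_t+v\cdot D_x)M^{q/2}$, with only the energy on the right-hand side (Proposition \ref{prop:cacc}). Together with a degenerate Poincar\'e inequality in $v$, it shows that $M$ is itself carried by trajectories whose acceleration is square integrable, locally in time. We then join $\mu_0$ to these trajectories by a randomized layer of length of order $\sqrt\eps$.

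\item {\bf Rigidity.} System \eqref{eq:lim} is of MFG type if and only if $L(x,\cdot)$ is a quadratic polynomial for every $x$ (Theorem \ref{thm:3}). The reason is that the MFG structure forces $\det D^2_vL$ to be constant in $v$, so that the J\"orgens--Calabi--Pogorelov theorem applies. In the quadratic case we obtain a kinetic derivation of classical first order MFG systems with a local coupling.
\end{enumerate}

Several ideas come from earlier work. The duality method and the notion of weak solution follow \cite{CG}, and the formulation on trajectories follows \cite{BCS}. The reading of a first order MFG as an elliptic equation in space-time is due to Lions, see \cite{Mu}. Sobolev estimates for local couplings were obtained by duality in \cite{GM,GPM}, and related estimates follow from displacement convexity \cite{GS}. Random perturbations of curves, controlled by a maximal function, go back to \cite{AF}.

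Section \ref{sec:prel} collects the notation and the results that we quote. Section \ref{sec:set} contains the assumptions, the definitions and the three main theorems. These are proved in Sections \ref{sec:p1}, \ref{sec:p2} and \ref{sec:p3}.

\section{Notations and preliminaries}\label{sec:prel}

\subsection{Notation}
\begin{itemize}
\item We set $Q=(0,T)\times\T^d$ and $\Omega=Q\times\R^d$. For a function $\mu$ on $\Omega$ we write $\mu_t=\mu(t,\cdot,\cdot)$.
\item $\nabla=(\partial_0,\dots,\partial_d)$ is the gradient in $(t,x)$, with $\partial_0=\partial_t$. The free transport operator is $\TT=\partial_t+v\cdot D_x$.
\item $\jp z=(1+|z|^2)^{1/2}$, $s_+=\max(s,0)$, and $q'$ is the conjugate exponent of $q$. The Wasserstein distances are $d_1$ and $d_2$.
\item The energy of a function $\nu\ge0$ on $\T^d\times\R^d$ is $E(\nu)=\int(\nu^q+\jp v^2\nu)\,dx\,dv$.
\item $A\lesssim B$ means $A\le CB$, and $A\approx B$ means $A\lesssim B\lesssim A$. Unless stated otherwise, constants depend only on $d$, $q$, $L$, $f$, the Lipschitz constant of $g$, and $E(\mu_0)$.
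\end{itemize}

\subsection{Classical tools}
\begin{itemize}
\item[{\bf (R1)}] \emph{Brascamp--Lieb inequality} \cite{BL}. Let $e^{-V}$ be a probability density on a bounded open convex set, with $D^2V\ge\lambda I$ and $\lambda>0$. Then the variance of a smooth function $\phi$ is at most $\lambda^{-1}\int|D\phi|^2e^{-V}$.

\item[{\bf (R2)}] \emph{Interior regularity} (\cite[Chapter 4]{LU}, \cite[Chapter 8]{Gi}). Let $s\ge2$ and let $A(z,\xi)$ be a $C^1$ vector field with
\[
D_\xi A\ge c\jp\xi^{s-2}I,\qquad |A|+|D_zA|+\jp\xi|D_\xi A|\le C\jp\xi^{s-1}.
\]
Then bounded $W^{1,s}$ solutions of $\ddiv A(z,\nabla u)=0$ belong to $W^{1,\infty}_{loc}\cap W^{2,2}_{loc}$.

\item[{\bf (R3)}] \emph{Superposition principle} \cite[Sections 8.1 and 8.2]{AGS}. Let $\nu_t$ be probability measures on $\T^d$ or on $\T^d\times\R^d$. Suppose that $\partial_t\nu+\ddiv(b\nu)=0$ on a bounded interval and that $\iint|b|^2d\nu_tdt<\infty$. Then $\nu$ has a weakly continuous version on the closed interval, and there is a random curve $Z$ such that $\dot Z=b(t,Z)$ and $Z_t$ has law $\nu_t$. In particular $d_2(\nu_s,\nu_t)^2\le(t-s)\int_s^t\!\int|b|^2d\nu$.

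\item[{\bf (R4)}] \emph{J\"orgens--Calabi--Pogorelov theorem} (see \cite{CL}). A convex function in $C^2(\R^d)$ whose Hessian determinant is a positive constant is a quadratic polynomial.
\end{itemize}

We use the chain rule in the following form. Let $h$ be continuous, zero on $(-\infty,0]$, and increasing and $C^1$ on $(0,\infty)$. If $y(\cdot)$ is absolutely continuous and $h'(y)\dot y\,\mathbf 1_{\{y>0\}}$ is integrable, then this function is the weak derivative of $h(y)$. To see this, let $\lambda\downarrow0$ in $h(\max(y,\lambda))$. For functions of several variables we apply this along almost every line.

\section{Setting and main results}\label{sec:set}

\subsection{The game of acceleration}
Our assumptions are the following.
\begin{itemize}
\item[{\bf (H1)}] $L\in C^2(\T^d\times\R^d)$, $C_0^{-1}I\le D_v^2L\le C_0I$ and $|D^2_{xv}L|\le C_0$. Adding a constant, we take $L\ge0$.
\item[{\bf (H2)}] $f\in C([0,\infty))\cap C^1((0,\infty))$, $f(0)=0$, and $C_0^{-1}s^{q-2}\le f'(s)\le C_0s^{q-2}$ for some $q>1$. If $d=1$ we also require $q<3$.
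\item[{\bf (H3)}] $g$ is Lipschitz on $\T^d$, and $\mu_0$ is a probability density on $\T^d\times\R^d$ with $E(\mu_0)<\infty$.
\end{itemize}
By {\bf (H1)} we have $c|v|^2-C\le L\lesssim\jp v^2$ and $|D_xL|\lesssim\jp v$. Set
\[
\beta=\frac1{q-1},\qquad r=\beta+1+\frac d2 .
\]
Then $2r>d+1$, and the restriction on $q$ in {\bf (H2)} means that $r>2$. Let $\varphi=f^{-1}$ on $(0,\infty)$, and put $\varphi=\varphi'=0$ on $(-\infty,0]$. Let $F(s)=\int_0^sf$ and let $F^*(s)=\int_0^s\varphi$ be its conjugate. For $s>0$ we have $\varphi'(s)\approx s^{\beta-1}$, $\varphi(s)\approx s^\beta$ and $F^*(s)\approx s^{\beta+1}$.

Let $\Gamma=C^1([0,T];\T^d)$ and $e_t(\gamma)=(\gamma(t),\dot\gamma(t))$. A measure $\eta\in\PP(\Gamma)$ is \emph{admissible} if $e_0\sharp\eta=\mu_0$, if $\iint|\ddot\gamma|^2dt\,d\eta<\infty$, and if $dt\otimes e_t\sharp\eta$ has a density $\mu^\eta\in L^q(\Omega)$. A player who faces the density $\mu$ pays, from time $t$ on,
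\[
J^\eps_t[\mu](\gamma)=\int_t^T\Big(\frac\eps2|\ddot\gamma|^2+L(\gamma,\dot\gamma)+f(\mu(s,\gamma,\dot\gamma))\Big)ds+g(\gamma(T)).
\]
For $\mu\in L^q(\Omega)$ this cost is well defined and integrable with respect to every admissible measure.

\begin{definition}
An admissible $\eta$ is an \emph{equilibrium} of \eqref{eq:eps} if
\[
\int J^\eps_0[\mu^\eta]\,d\eta\le\int J^\eps_0[\mu^\eta]\,d\eta'\qquad\text{for all admissible }\eta'.
\]
\end{definition}

By the usual verification argument, the flow of a classical solution of \eqref{eq:eps} with Lipschitz $D_vu^\eps$ is an equilibrium.

Let $\KK$ be the set of functions $\mu\ge0$ on $\Omega$ such that $\int_0^TE(\mu_t)dt<\infty$ and
\begin{equation}\label{eq:K}
\int_\Omega\mu\,\TT\zeta+\int_{\T^d}\zeta(0)\,m_0=0\qquad\text{for all }\zeta\in C^1(\overline Q)\text{ with }\zeta(T)=0.
\end{equation}
This is the continuity equation for $m^\mu=\int\mu\,dv$, with flux $\int v\mu\,dv$ and initial datum $m_0$. Hence $m^\mu\in C([0,T];\PP(\T^d))$. If $\eta$ is admissible then $\mu^\eta\in\KK$. Define
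\begin{gather*}
\CC(\nu)=\int\big(F(\nu)+(L+v\cdot Dg)\,\nu\big)dx\,dv,\qquad
\JJ^0(\mu)=\int_0^T\CC(\mu_t)\,dt+\int g\,m_0,\\
\JJ^\eps(\eta)=\frac\eps2\iint|\ddot\gamma|^2dt\,d\eta+\JJ^0(\mu^\eta).
\end{gather*}
The functional $\JJ^\eps$ is the potential of the game. We write $\VV^\eps=\inf\JJ^\eps$ and $\VV^0=\inf_\KK\JJ^0$.

\begin{proposition}\label{prop:eq}
Assume {\bf (H1)}--{\bf (H3)}. The equilibria are the minimizers of $\JJ^\eps$. They exist, and they all have the same density $\mu^\eps$. For each equilibrium $\eta^\eps$ and each $t$ there is a function $u^\eps(t,\cdot,\cdot)$ such that
\[
J_t^\eps[\mu^\eps](\gamma)=u^\eps(t,\gamma(t),\dot\gamma(t))\qquad\text{for $\eta^\eps$-a.e. }\gamma .
\]
\end{proposition}

We call $u^\eps$ the value function. It is defined $\mu^\eps_t$-almost everywhere. We set $m^\eps=\int\mu^\eps dv$.

\subsection{Convergence to the hydrodynamic system}
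Let $H(x,p)=\max_v(-p\cdot v-L(x,v))$. The maximum is attained at $v_*(x,p)=-D_pH(x,p)$. For $m>0$ let $\overline H(x,p,m)$ be the unique number for which
\[
\MM(x,v,p,m):=\varphi\big(-\overline H(x,p,m)-p\cdot v-L(x,v)\big)
\]
has integral $m$ with respect to $v$, and set
\[
\overline b(x,p,m)=\frac1m\int_{\R^d}v\,\MM(x,v,p,m)\,dv .
\]
For $m=0$ we put $\overline H=H$, $\MM=0$ and $\overline b=v_*$. A function $\nu(x,v)$ is a \emph{Maxwellian} if for a.e. $x$ there are $p\in\R^d$ and $m\ge0$ with $\nu(x,\cdot)=\MM(x,\cdot,p,m)$ a.e.

\begin{definition}\label{def:weak}
Let $u\in BV(Q)\cap L^\infty(0,T;L^r(\T^d))$ with $D_xu\in L^2(Q)$, let $m\ge0$ be measurable, and put $M=\MM(x,v,D_xu,m)$. The pair $(u,m)$ is a \emph{weak solution} of \eqref{eq:lim} if:
\begin{itemize}
\item[(a)] $M\in\KK$;
\item[(b)] $-\partial_tu+\overline H(x,D_xu,m)\le0$ in the sense of distributions, and $u(T)\le g$;
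\item[(c)] $\int u(0)\,m_0=\int_\Omega(L+f(M))M+\int g\,dm_T$.
\end{itemize}
Here $u(0)$ and $u(T)$ are traces.
\end{definition}

Condition (a) contains the second equation of \eqref{eq:lim}. As in \cite{CG}, condition (c) expresses that equality holds in (b) where $m>0$.

\begin{theorem}[{\bf Main result 1}]\label{thm:1}
Assume {\bf (H1)}--{\bf (H3)}.
\begin{itemize}
\item[($i$)] System \eqref{eq:lim} has a weak solution. For every weak solution $(u,m)$, the function $M$ is the unique minimizer of $\JJ^0$ on $\KK$. In particular $m$ is unique, and so is $D_xu$ on $\{m>0\}$.
\item[($ii$)] Let $\sigma_\eps=\sqrt\eps+\eps T$. For all $\eps,T>0$ and every equilibrium $\eta^\eps$,
\begin{equation}\label{eq:rate}
\big\|(\mu^\eps)^{q/2}-M^{q/2}\big\|^2_{L^2(\Omega)}+\eps\iint|\ddot\gamma|^2dt\,d\eta^\eps\ \lesssim\ \VV^\eps-\VV^0\ \lesssim\ \sigma_\eps .
\end{equation}
As $\eps\to0$, $\mu^\eps\to M$ in $L^q(\Omega)$ and $\sup_td_1(m^\eps_t,m_t)\to0$.
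\item[($iii$)] For $t=0$ and for a.e. $t\in(0,T)$,
\[
\int|u^\eps(t,x,v)-u(t,x)|\,\mu^\eps_t\,dx\,dv\lesssim\sigma_\eps+\sqrt{T\sigma_\eps}.
\]
\end{itemize}
The constants do not depend on $\eps$ or $T$.
\end{theorem}

\begin{theorem}[{\bf Main result 2}]\label{thm:2}
Assume {\bf (H1)}--{\bf (H3)} and fix $T$. If $\mu_0$ is not a Maxwellian, there is $c>0$, depending on all the data, such that for all small $\eps$
\[
\big\|(\mu^\eps)^{q/2}-M^{q/2}\big\|_{L^2(\Omega)}\ge c\,\eps^{1/4},\qquad \VV^\eps-\VV^0\ge c\,\eps^{1/2}.
\]
\end{theorem}

\subsection{The structure of the limit}

\begin{theorem}[{\bf Main result 3}]\label{thm:3}
Assume {\bf (H1)} and {\bf (H2)}, and fix $x\in\T^d$. The following are equivalent.
\begin{itemize}
\item[($i$)] $\overline b(x,p,m)=-D_p\overline H(x,p,m)$ for all $p\in\R^d$ and $m>0$.
\item[($ii$)] $\overline H(x,p,m)=H(x,p)-\overline f(x,m)$ for some function $\overline f(x,\cdot)$.
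\item[($iii$)] $L(x,\cdot)$ is a quadratic polynomial.
\end{itemize}
\end{theorem}

\begin{remark}
Let $L=\frac12|v|^2+V(x)$ and $f(s)=s^{q-1}$. Then \eqref{eq:lim} is the classical system
\[
-\partial_tu+\tfrac12|D_xu|^2=V(x)+(m/c_*)^{\frac{2(q-1)}{2+d(q-1)}},\qquad \partial_tm-\ddiv(mD_xu)=0,
\]
where $c_*=\int(1-|z|^2/2)_+^\beta dz$. For $d\ge2$ every exponent in $(0,2/d)$ arises in this way. On the other hand, if $L=\frac12|v|^2+\lambda\jp v$ with $\lambda>0$ arbitrarily small, the limit is not of MFG type.
\end{remark}

\begin{remark}
We do not claim that the rate in Theorem \ref{thm:1}($iii$) is optimal. Logarithmic couplings, and local couplings that depend only on $m^\eps$, are not covered.
\end{remark}

\section{Proof of Theorem \ref{thm:1}}\label{sec:p1}

We first study the Maxwellians and solve the limit system. We then bound the energy of $M$ near $t=0$ and $t=T$, and its acceleration in between. These bounds allow us to build a competitor for $\JJ^\eps$, from which the theorem follows. Assumptions {\bf (H1)}--{\bf (H3)} are in force throughout.

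\subsection{Maxwellians}
For $\xi=(\xi_0,p)\in\R^{1+d}$ let
\begin{gather*}
\Lambda(x,v,\xi)=-\xi_0-p\cdot v-L(x,v),\qquad w(x,\xi)=\max_v\Lambda=H(x,p)-\xi_0,\\
\Psi(x,\xi)=\int_{\R^d}F^*(\Lambda(x,v,\xi))\,dv .
\end{gather*}
The function $\Psi$ is convex in $\xi$. The functions $w$ and $v_*$ are of class $C^1$.

\begin{lemma}\label{lem:max}
\begin{itemize}
\item[(a)] On $\{\Lambda>0\}$ we have $|v-v_*|+|D_v\Lambda|\lesssim\sqrt w$ and $\jp v+\sqrt w\lesssim\jp\xi$. Moreover
\begin{equation}\label{eq:mom}
\int\varphi'(\Lambda)dv\approx w_+^{r-2},\qquad\int\varphi(\Lambda)dv\approx w_+^{r-1},\qquad\int\varphi(\Lambda)^qdv\approx\Psi\approx w_+^r .
\end{equation}
\item[(b)] $\Psi$ and $D_\xi\Psi=-\int(1,v)\varphi(\Lambda)dv$ are $C^1$ in $(x,\xi)$, and may be differentiated under the integral sign. Moreover
\[
|D_\xi\Psi|+|D^2_{x\xi}\Psi|+\jp\xi|D_\xi^2\Psi|\lesssim\jp\xi^{2r-1}.
\]
\item[(c)] Suppose that $\varphi(\Lambda(x,\cdot,\xi_n))$ converges a.e. to a finite function $h$ which is not a.e. zero. Then $\xi_n$ converges to some $\xi$, and $h=\varphi(\Lambda(x,\cdot,\xi))$.
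\item[(d)] Let $w>0$, let $\phi\in C^\infty(\R^d)$, and let $\bar\phi$ be the mean of $\phi$ for the weight $\Lambda_+^\beta$. Then
\[
\int\varphi'(\Lambda)\,(\phi-\bar\phi)^2dv\lesssim\int\varphi(\Lambda)\,|D_v\phi|^2dv .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) By {\bf (H1)} we have $w-\Lambda\approx|v-v_*|^2$, $|D_v\Lambda|\lesssim|v-v_*|$, $|v_*|\lesssim\jp p$ and $w\lesssim\jp\xi^2$. This gives the pointwise bounds. For \eqref{eq:mom} it suffices to show that, for each fixed $s>-1$,
\begin{equation}\label{eq:moms}
\int_{\{\Lambda>0\}}\Lambda^s\,dv\approx w^{s+d/2}\qquad\text{when }w>0.
\end{equation}
The lower bound holds because $w/2\le\Lambda\le w$ on a ball of radius $c\sqrt w$. The upper bound is clear if $s\ge0$. If $s<0$, consider a ray from $v_*$, and let $\ell\lesssim\sqrt w$ be the distance at which it leaves $\{\Lambda>0\}$. By concavity, $\Lambda\ge w(1-|v-v_*|/\ell)$ up to that point. Integration in polar coordinates gives the bound.

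(b) Formal differentiation of $D_\xi\Psi$ gives integrals of $\varphi'(\Lambda)$ against continuous functions. Where $w>0$, these are continuous in $(x,\xi)$ by Vitali's theorem. Indeed $\{\Lambda=0\}$ is a null set, and \eqref{eq:moms} bounds $\varphi'(\Lambda)$ in $L^{s}(dv)$ for some $s>1$, locally uniformly. At the other points they are continuous because they are locally $O(w_+^{r-2})$ and $r>2$. By the chain rule and Fubini's theorem they are the weak derivatives of $D_\xi\Psi$, hence the classical ones. The bounds follow from (a).

(c) At a.e. point of $\{h>0\}$ we have $\Lambda(x,v,\xi_n)\to f(h(v))$. A set of positive measure contains $d+1$ affinely independent points, so $\xi_n$ converges.

(d) Put $\psi=\phi-\bar\phi$. All integrals below are over the convex set $\{\Lambda>0\}$. There $D^2_v(-\beta\log\Lambda)\ge\beta(C_0w)^{-1}I$, so {\bf (R1)} gives
\[
\int\Lambda^\beta\psi^2\lesssim w\int\Lambda^\beta|D\psi|^2 .
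\]
By concavity, $w\le\Lambda-(v-v_*)\cdot D_v\Lambda$. Multiply by $\Lambda^{\beta-1}\psi^2$ and integrate by parts, which is allowed since $\Lambda_+^\beta\in W^{1,1}(\R^d)$. Using $|v-v_*|\lesssim\sqrt w$ we obtain
\[
w\int\Lambda^{\beta-1}\psi^2\le\Big(1+\frac d\beta\Big)\int\Lambda^\beta\psi^2+\frac2\beta\int\Lambda^\beta\psi\,(v-v_*)\cdot D\psi\lesssim w\int\Lambda^\beta|D\psi|^2.\qedhere
\]
\end{proof}

\subsection{Equilibria and solutions of the limit system}
We begin with three elementary facts. First,
\begin{equation}\label{eq:CE}
cE(\nu)-C\|\nu\|_1\le\CC(\nu)\le CE(\nu).
\end{equation}
Second, for $y\ge0$ and $s\in\R$,
\begin{equation}\label{eq:breg}
F(y)+F^*(s)-ys\ge\int_{\varphi(s)}^y(y-z)f'(z)\,dz\ge c\,\big|y^{q/2}-\varphi(s)^{q/2}\big|^2 .
\end{equation}
In the last step {\bf (H2)} lets us replace $f'(z)$ by $z^{q-2}$. Both sides are then homogeneous of degree $q$ in $(y,\varphi(s))$, and they vanish only on the diagonal, exactly to second order.

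Third, for $h\ge0$ on $\R^d$ and $s>0$, Young's inequality gives $s\int h\le\int(F(h)+|v|^2h)+Cs^r$. Optimizing in $s$ we find $(\int h)^{r'}\lesssim\int(h^q+|v|^2h)$. Therefore $\|m_0\|_{r'}\lesssim1$, and $m^\mu\in L^{r'}(Q)$ for every $\mu\in\KK$. By the Cauchy--Schwarz inequality, $\int|v|\mu\,dv\in L^{(2r)'}(Q)$.

Let $\UU=\{u\in W^{1,2r}(Q):u(T)=g\}$. Since $2r>d+1$, we have $\UU\subset C(\overline Q)$. By the third fact and smooth approximation,
\begin{equation}\label{eq:ibp}
\int_\Omega\mu\,\TT u=\int g\,dm_T^\mu-\int u(0)\,m_0\qquad(\mu\in\KK,\ u\in\UU).
\end{equation}
The choice $u=g$ gives
\begin{equation}\label{eq:J0}
\JJ^0(\mu)=\int_\Omega(F(\mu)+L\mu)+\int g\,dm^\mu_T\qquad(\mu\in\KK).
\end{equation}
Motion with constant velocity defines an admissible measure, with density $\mu_0(x-tv,v)$. Together with \eqref{eq:CE} this shows that
\begin{equation}\label{eq:crude}
-CT\le\VV^0-\int g\,m_0\le\VV^\eps-\int g\,m_0\le CT .
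\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:eq}]
The functional $\JJ^\eps$ is convex on the convex set of admissible measures. By \eqref{eq:J0}, its derivative at $\eta$ in the direction $\eta'-\eta$ is $\int J_0^\eps[\mu^\eta]\,d(\eta'-\eta)$. Hence equilibria and minimizers coincide. A minimizing sequence is tight, since $|\dot\gamma(0)|^2+\int|\ddot\gamma|^2$ has compact sublevel sets in $\Gamma$. Its densities are bounded in $L^q$. Lower semicontinuity gives a minimizer, and the strict convexity of $F$ gives the uniqueness of $\mu^\eps$.

Fix $t$. Let $\gamma$ and $\gamma'$ have law $\eta^\eps$, have the same state $e_t$, and be conditionally independent given this state. Follow $\gamma$ up to time $t$, and afterwards follow whichever of $\gamma,\gamma'$ has the smaller cost $J=J_t^\eps[\mu^\eps]$. The law of the resulting curve is admissible, with density at most $2\mu^\eps$. The equilibrium condition gives $\EE J(\gamma)\le\EE\min(J(\gamma),J(\gamma'))$. Thus $J(\gamma)=J(\gamma')$ almost surely, which means that $J$ is $\eta^\eps$-a.e. a function of $e_t$.
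\end{proof}

For $u\in\UU$ write $\Lambda_u=\Lambda(x,v,\nabla u)=-\TT u-L$, and let
\[
\DD(u)=\int_Q\Psi(x,\nabla u)-\int u(0)\,m_0 .
\]
By \eqref{eq:ibp} and \eqref{eq:J0},
\begin{equation}\label{eq:gap}
\JJ^0(\mu)+\DD(u)=\int_\Omega\big(F(\mu)+F^*(\Lambda_u)-\mu\Lambda_u\big)\ge0\qquad(\mu\in\KK,\ u\in\UU).
\end{equation}
In particular $\DD$ is bounded from below. Let $R(\xi)=\jp\xi^{2r}$. For $0<\kappa<1$ let $u_\kappa$ be the minimizer on $\UU$ of the strictly convex, coercive functional $\DD(u)+\kappa\int_QR(\nabla u)$. Comparison with fixed elements of $\UU$ shows that, as $\kappa\to0$,
\begin{equation}\label{eq:kappa}
\DD(u_\kappa)\to\inf_\UU\DD,\qquad\kappa\int_QR(\nabla u_\kappa)\to0 .
\end{equation}
Set $M_\kappa=\varphi(\Lambda_{u_\kappa})$ and $w_\kappa=w(x,\nabla u_\kappa)_+$. The Euler equation reads
\begin{equation}\label{eq:EL}
\int_\Omega M_\kappa\TT\zeta+\int\zeta(0)\,m_0=\kappa\int_QDR(\nabla u_\kappa)\cdot\nabla\zeta\qquad(\zeta\in W^{1,2r}(Q),\ \zeta(T)=0).
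\end{equation}

\begin{lemma}\label{lem:M}
$\JJ^0$ has a unique minimizer $M$ on $\KK$. As $\kappa\to0$ we have $\DD(u_\kappa)\to-\VV^0$ and $M_\kappa\to M$ in $L^q(\Omega)$. Moreover
\begin{equation}\label{eq:total}
\int_0^TE(M_t)\,dt\le\limsup_{\kappa\to0}\int_0^TE\big((M_\kappa)_t\big)\,dt\lesssim T .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:kappa} and H\"older's inequality, the right-hand side of \eqref{eq:EL} tends to zero for each fixed $\zeta$, and also for $\zeta=u_\kappa-g$. The choice $\zeta=T-t$ gives $\int_\Omega M_\kappa\to T$. Since $M_\kappa\Lambda_{u_\kappa}=F(M_\kappa)+F^*(\Lambda_{u_\kappa})$, the choice $\zeta=u_\kappa-g$ gives $\JJ^0(M_\kappa)+\DD(u_\kappa)\to0$. Hence
\[
\JJ^0(M_\kappa)\to-\inf\DD\le\VV^0,
\]
where we used \eqref{eq:gap}. The second inequality in \eqref{eq:total} now follows from \eqref{eq:CE} and \eqref{eq:crude}.

Let $M$ be a weak limit point of $M_\kappa$ in $L^q$. The bound on second moments lets us pass to the limit in \eqref{eq:EL}, so $M\in\KK$. Lower semicontinuity gives the first inequality in \eqref{eq:total}, and also $\JJ^0(M)\le-\inf\DD\le\VV^0$. Thus $M$ is a minimizer and $\inf\DD=-\VV^0$. The minimizer is unique by strict convexity. Finally, \eqref{eq:gap} for the pair $(M,u_\kappa)$ and \eqref{eq:breg} give $M_\kappa^{q/2}\to M^{q/2}$ in $L^2$. This implies convergence in $L^q$, because
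\begin{equation}\label{eq:elem}
|y-z|^q\le|y^q-z^q|=|y^{q/2}-z^{q/2}|\,(y^{q/2}+z^{q/2})\qquad(y,z\ge0).\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{lem:ver}
Let $(u,m)$ satisfy all the conditions of Definition \ref{def:weak} except possibly (c), and let $\alpha=f(\MM(x,v,D_xu,m))$. Then
\begin{equation}\label{eq:ver}
\int u(0)\,m_0\le\int_\Omega(L+\alpha)\mu+\int g\,dm_T^\mu\qquad\text{for all }\mu\in\KK.
\end{equation}
Moreover, let $\eta$ be admissible and put
\[
\Delta_t(\gamma)=\int_t^T\big(L(\gamma,\dot\gamma)+\alpha(s,\gamma,\dot\gamma)\big)ds+g(\gamma(T))-u(t,\gamma(t)).
\]
Then, for $t=0$ and for a.e. $t$, we have $0\le\Delta_t\le\Delta_0$ $\eta$-almost everywhere.
\end{lemma}

\begin{proof}
Let $K=\|H(\cdot,Dg)\|_\infty$. For $t>T$ set $u=g+K(t-T)$ and $\alpha=0$. On $Q$ we have $-\overline H-v\cdot D_xu-L\le\alpha$, and the jump of $u$ at $T$ is nonnegative. So (b) gives, for each $v$, the inequality $-\TT u\le L+\alpha$ in the sense of distributions on $(0,\infty)\times\T^d$. Mollify in $(t,x)$ with a kernel that averages over $(t,t+h)\times B_h(x)$. We obtain $u_h\in C^1(\overline Q)$ with
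\[
-\TT u_h\le L+\alpha_h+Ch\jp v .
\]
As $h\to0$, $\alpha_h\to\alpha$ in $L^{q'}(\Omega)$ and $u_h(T)\to g$ uniformly. For $t=0$ and for a.e. $t$, the functions $|u_h(t)-u(t)|$ tend to zero in $L^1$ and are bounded in $L^r$. Hence their integrals against any $L^{r'}$ function tend to zero. Recall that $m_0\in L^{r'}$, and that $m_t^\mu\in L^{r'}$ for a.e. $t$.

Integrating the inequality against $\mu$ and letting $h\to0$ gives \eqref{eq:ver}. For the last claim, integrate it along $\gamma$ over $(t,T)$ and over $(0,t)$, and pass to the limit in $L^1(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}($i$)]
In this proof the bounds may depend on $T$ and $g$. Since $L\ge0$ we have $\Psi(x,0)=0$. So replacing $u_\kappa$ by $\max(u_\kappa,\min g)$ does not increase the functional, and therefore $u_\kappa\ge\min g$. Next,
\begin{equation}\label{eq:HJk}
-\partial_tu_\kappa+H(x,D_xu_\kappa)\le w_\kappa,\qquad H(x,p)\ge c|p|^2-C,
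\end{equation}
and $w_\kappa$ is bounded in $L^r(Q)$ by \eqref{eq:mom} and \eqref{eq:total}. Hence
\[
\min g\le u_\kappa(t)\le g+\int_t^T(w_\kappa+C)\,ds,\qquad\int_Q\partial_tu_\kappa\le\max g-\min g .
\]
Together with \eqref{eq:HJk}, this shows that $u_\kappa$ is bounded in $L^\infty(0,T;L^r)$, $\partial_tu_\kappa$ in $L^1$, and $D_xu_\kappa$ in $L^2$. Along a subsequence, $u_\kappa\to u$ in $L^1(Q)$, $u_\kappa(t)\to u(t)$ in $L^1$ for a.e. $t$, $D_xu_\kappa\rightharpoonup D_xu$ in $L^2$, and $M_\kappa\to M$ a.e. The function $u$ has the regularity required in Definition \ref{def:weak}, and $u(T)\le g$.

Let $m=\int M\,dv$. By Lemma \ref{lem:max}(c), at a.e. point of $\{m>0\}$ the gradient $\nabla u_\kappa$ converges to some $(\xi_0,p)$, and $M=\varphi(\Lambda(x,\cdot,\xi_0,p))$. Necessarily $p=D_xu$ and $\xi_0=\overline H(x,D_xu,m)$. Thus $M=\MM(x,v,D_xu,m)$, and (a) holds.

By \eqref{eq:mom} we have $w_\kappa^r\approx\int M_\kappa^qdv$, and the right-hand side converges in $L^1(Q)$. It follows that $w_\kappa\to(H-\overline H)(x,D_xu,m)$ in $L^r$, both on $\{m>0\}$ and on $\{m=0\}$. Since $H$ is convex in $p$, \eqref{eq:HJk} gives (b).

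By Lemma \ref{lem:M} and \eqref{eq:J0},
\[
\int u_\kappa(0)\,m_0=\int_\Omega F^*(f(M_\kappa))-\DD(u_\kappa)\ \longrightarrow\ \int_\Omega(L+f(M))M+\int g\,dm_T .
\]
On the other hand, \eqref{eq:HJk} gives $\int u_\kappa(0)m_0\le\int u_\kappa(t)m_0+Ct^{1/r'}$. Let $\kappa\to0$ and then $t\to0$, using weak convergence in $L^r$ each time. This gives the inequality $\ge$ in (c). The opposite inequality is \eqref{eq:ver} with $\mu=M$.

Finally, let $\tilde M$ be the Maxwellian of any weak solution. By (c), \eqref{eq:J0} and \eqref{eq:ver},
\[
\JJ^0(\mu)-\JJ^0(\tilde M)\ge\int_\Omega\big(F(\mu)-F(\tilde M)-f(\tilde M)(\mu-\tilde M)\big)\ge0\qquad(\mu\in\KK).
\]
Hence $\tilde M=M$. A nonzero profile $\MM(x,\cdot,p,m)$ determines $p$ and $m$, which completes the proof.
\end{proof}

\subsection{The energy near the initial and final times}

\begin{lemma}\label{lem:ends}
For $0<s\le T$,
\[
\int_0^sE(M_t)\,dt+\int_{T-s}^TE(M_t)\,dt\lesssim s .
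\]
\end{lemma}

\begin{proof}
\emph{The final time.} The density $\frac12(\mu_0(x,v)+\mu_0(x,-v))$ has marginal $m_0$ and zero flux. Use it for $t<s$, and use $M_{t-s}$ for $t>s$. This defines an element of $\KK$. The minimality of $M$ gives $\int_{T-s}^T\CC(M_t)dt\le Cs$, and \eqref{eq:CE} gives the bound.

\emph{The $L^q$ norm at the initial time.} We make the opposite shift in the dual problem. With $K=\|H(\cdot,Dg)\|_\infty$, let
\[
\tilde u(t)=u_\kappa(t+s)-Ks\quad\text{for }t\le T-s,\qquad\tilde u(t)=g-K(T-t)\quad\text{for }t\ge T-s .
\]
Then $\tilde u\in\UU$, and $\Psi(x,\nabla\tilde u)=0$ for $t>T-s$. Since $\DD(u_\kappa)\le\DD(\tilde u)+o(1)$, \eqref{eq:HJk} gives
\begin{align*}
\int_0^s\!\!\int\Psi(x,\nabla u_\kappa)&\le Ks+\int(u_\kappa(0)-u_\kappa(s))\,m_0+o(1)\\
&\le Cs+\int_0^s\!\!\int w_\kappa m_0+o(1).
\end{align*}
By \eqref{eq:mom} and Young's inequality, $w_\kappa m_0\le\frac12\Psi+Cm_0^{r'}$. Letting $\kappa\to0$ we find $\int_0^s\|M_t\|_q^qdt\lesssim s$.

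\emph{The kinetic energy at the initial time.} Let $k(s)=\int_0^s\!\int|v|^2M$. For $\lambda>1$ with $\lambda s\le T$, consider the element of $\KK$ that equals $\lambda^dM(t/\lambda,x,\lambda v)$ for $t<\lambda s$ and $M_{t-(\lambda-1)s}$ for $t>\lambda s$. By minimality, \eqref{eq:CE} and the previous step,
\[
c\,k(s)-C\lambda s\le C\big(\lambda s+\lambda^{1+d(q-1)}s+\lambda^{-1}k(s)\big).
\]
Fix $\lambda$ so large that the last term can be absorbed. Then $k(s)\lesssim s$ for $s\le T/\lambda$. For larger $s$ the bound follows from \eqref{eq:total}.
\end{proof}

\subsection{The acceleration of the limit}

\begin{proposition}\label{prop:cacc}
For $0<\delta\le T/4$,
\[
\int_\delta^{T-\delta}\!\!\int\Big(\big|\TT M^{q/2}\big|^2+\big|D_xM^{q-\frac12}\big|^2\Big)dx\,dv\,dt\lesssim\frac1\delta+T .
\]
\end{proposition}

\begin{proof}
We prove the estimate for $M_\kappa$, up to an error that vanishes with $\kappa$. Within the proof we write
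\begin{gather*}
u=u_\kappa,\qquad\Lambda=\Lambda_u,\qquad N=\varphi'(\Lambda),\qquad w=w_\kappa,\qquad v_*=v_*(x,D_xu),\\
B=D^2R(\nabla u)\approx\jp{\nabla u}^{2r-2}I .
\end{gather*}
By Lemma \ref{lem:max}(b), {\bf (R2)} applies with $s=2r$. So $u\in W^{1,\infty}_{loc}\cap W^{2,2}_{loc}(Q)$, and we may differentiate \eqref{eq:EL}. For $k=0,\dots,d$ and every $\zeta\in H^1(Q)$ with compact support,
\begin{equation}\label{eq:diff}
\int_\Omega N\,\partial_k\Lambda\,\TT\zeta=\kappa\int_QB\,\nabla\partial_ku\cdot\nabla\zeta,\qquad\text{where }\ \partial_k\Lambda=-\TT\partial_ku-\partial_kL .
\end{equation}
Let $\theta\in C_c^\infty(0,T)$ with $0\le\theta\le1$. Constants $C_\theta$ may depend on $\theta$ and $T$, but not on $\kappa$.

\emph{Step 1: the regularizing term is negligible.} We claim that
\begin{equation}\label{eq:negl}
\kappa\int_I\int_{\T^d}\jp{\nabla u}^{2r-2}\big(w^2+\jp{\nabla u}^2\big)\to0\qquad\text{for every }I\Subset(0,T).
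\end{equation}
The second summand is covered by \eqref{eq:kappa}. For the first, let $U=(\Psi(x,\nabla u)+\kappa R(\nabla u))^{1/2}$. This function is bounded in $L^2(Q)$, and
\[
w\lesssim U^{2/r},\qquad\jp{\nabla u}^2\le\kappa^{-1/r}U^{2/r}.
\]
Take $\zeta=-\theta^2\partial_ku$ in \eqref{eq:diff} and sum over $k$. On $\{N>0\}$ we have $|D_xL|\lesssim\jp{\nabla u}$. Young's inequality and \eqref{eq:mom} give
\begin{multline*}
\int_\Omega\theta^2N|\nabla\Lambda|^2+\kappa\int_Q\theta^2\jp{\nabla u}^{2r-2}|\nabla^2u|^2\\
\le C_\theta\int_Q\big(w^{r-2}\jp{\nabla u}^2+\kappa\jp{\nabla u}^{2r}\big)\le C_\theta\,\kappa^{-1/r}.
\end{multline*}
Now $\nabla U^2=\int M_\kappa\nabla\Lambda\,dv+\kappa\nabla^2u\,DR(\nabla u)$, and $M_\kappa^2\approx NF^*(\Lambda)$. By the Cauchy--Schwarz inequality,
\[
|\nabla U|^2\lesssim\int N|\nabla\Lambda|^2dv+\kappa\jp{\nabla u}^{2r-2}|\nabla^2u|^2 .
\]
Hence $\|\theta U\|_{H^1}\le C_\theta\kappa^{-1/(2r)}$. The Gagliardo--Nirenberg inequality in dimension $d+1$ yields
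\[
\int_Q(\theta U)^{2+\frac2r}\le C_\theta\|\theta U\|_{H^1}^{\frac{d+1}r}\|\theta U\|_{L^2}^{2+\frac2r-\frac{d+1}r}\le C_\theta\,\kappa^{-\frac{d+1}{2r^2}} .
\]
On the other hand, $\kappa\jp{\nabla u}^{2r-2}w^2\lesssim\kappa^{1/r}U^{2+2/r}$. Choose $\theta=1$ on $I$. Since $d+1<2r$, \eqref{eq:negl} follows.

\emph{Step 2: differentiation along the optimal velocity.} Put $v_*^0=1$, $\TT_*=\partial_t+v_*\cdot D_x$ and $G=D_v^2L(x,v_*)$. On $\{w>0\}$ we differentiate the identities $w=\max_v\Lambda$ and $D_vL(x,v_*)=-D_xu$. This gives
\begin{equation}\label{eq:ids}
\begin{split}
\sum_{k=0}^dv_*^k\,\nabla\partial_ku&=-\nabla w-(0,D_xL(x,v_*)),\\
\nabla\partial_ku&=-\sum_{l=1}^dG_{kl}\nabla v_*^l+O(1)\qquad(k\ge1).
\end{split}
\end{equation}
Take the scalar product with $(1,v)$. On $\{N>0\}$ we obtain
\begin{equation}\label{eq:ids2}
\TT_*\Lambda=\TT w+O(\sqrt w\,\jp v),\qquad D_x\Lambda=G\,\TT v_*+O(\jp v).
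\end{equation}
Indeed, the first error is $v\cdot D_xL(x,v_*)-v_*\cdot D_xL(x,v)$, which is $O(|v-v_*|\jp v)$ by {\bf (H1)}.

Now take $\zeta=\theta^2w\,v_*^k$ in \eqref{eq:diff} and sum over $k=0,\dots,d$. Both integrands vanish a.e. on $\{w=0\}$. By \eqref{eq:ids}, on $\{w>0\}$ the integrand on the right is $\kappa$ times
\[
-B\big(\nabla w+O(\jp{\nabla u})\big)\cdot\nabla(\theta^2w)-\theta^2w\sum_{k=1}^dB\Big(\sum_{l=1}^dG_{kl}\nabla v_*^l+O(1)\Big)\cdot\nabla v_*^k .
\]
The terms that are quadratic in $\nabla w$ and in $\nabla v_*$ are negative definite. By Young's inequality the expression is at most $C_\theta\jp{\nabla u}^{2r-2}(w^2+\jp{\nabla u}^2)$, and it vanishes outside the support of $\theta$. So Step 1 gives
\[
\int_\Omega N\Big(\TT_*\Lambda\,\big(\theta^2\TT w+2\theta\theta'w\big)+\theta^2w\,D_x\Lambda\cdot\TT v_*\Big)\le o(1).
\]
Insert \eqref{eq:ids2} and use Young's inequality once more:
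\begin{equation}\label{eq:cacc}
\int_\Omega\theta^2N\big(|\TT w|^2+w|D_x\Lambda|^2\big)\lesssim\int_\Omega N\big(\theta'^2w^2+w\jp v^2\big)+o(1).
\end{equation}

\emph{Step 3: conclusion.} On $\{N>0\}$ we have $|v-v_*|^2\lesssim w$. Hence, by \eqref{eq:mom},
\[
\int Nw^2dv\approx\int M_\kappa^qdv,\qquad\int Nw\jp v^2dv\lesssim w^{r-1}\jp{v_*}^2+w^r\lesssim\int\big(\jp v^2M_\kappa+M_\kappa^q\big)dv .
\]
Moreover $\TT\Lambda=\TT_*\Lambda+(v-v_*)\cdot D_x\Lambda$. So \eqref{eq:ids2} gives, on $\{N>0\}$,
\[
|\TT\Lambda|^2\lesssim|\TT w|^2+w|D_x\Lambda|^2+w\jp v^2 .
\]
On the same set $N\approx M_\kappa^{2-q}$ and $M_\kappa\approx N\Lambda\le Nw$. By the chain rule,
\[
|\TT M_\kappa^{q/2}|^2\approx N|\TT\Lambda|^2,\qquad|D_xM_\kappa^{q-\frac12}|^2\approx M_\kappa|D_x\Lambda|^2\lesssim Nw|D_x\Lambda|^2 .
\]
We combine these bounds with \eqref{eq:cacc} and Lemma \ref{lem:M}:
\[
\limsup_{\kappa\to0}\int_\Omega\theta^2\Big(|\TT M_\kappa^{q/2}|^2+|D_xM_\kappa^{q-\frac12}|^2\Big)\lesssim\int_\Omega\theta'^2M^q+T .
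\]
Choose $\theta=1$ on $[\delta,T-\delta]$ with $|\theta'|\le2/\delta$. By Lemma \ref{lem:ends} the right-hand side is $O(\delta^{-1}+T)$. Both powers of $M_\kappa$ converge in $L^1_{loc}$, so weak lower semicontinuity finishes the proof.
\end{proof}

\begin{corollary}\label{cor:curves}
Let $0<\delta\le T/4$. There is a random curve $X\in H^2(\delta,T-\delta;\T^d)$ such that $(X_t,\dot X_t)$ has density $M_t$ for a.e. $t$, $X_t$ has law $m_t$ for every $t$, and
\[
\EE\int_\delta^{T-\delta}|\ddot X_t|^2dt\lesssim\frac1\delta+T .
\]
\end{corollary}

\begin{proof}
We work on the time interval $(\delta,T-\delta)$. By Theorem \ref{thm:1}($i$) we have $M=\varphi(\Lambda(x,v,\xi))$ with $\xi=(\overline H(x,D_xu,m),D_xu)$. Put $N=\varphi'(\Lambda(x,v,\xi))$, which is integrable by \eqref{eq:mom}. By the chain rule, $\TT M$ is a function and
\[
|\TT M|\lesssim N^{1/2}\,|\TT M^{q/2}|\in L^1 .
\]
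By \eqref{eq:K}, $\int\TT M\,dv=0$ for a.e. $(t,x)$. Let $\phi(t,x,v)$ be smooth with compact support. Let $\bar\phi(t,x)$ be its mean from Lemma \ref{lem:max}(d) where $m>0$, and zero elsewhere. By that lemma and Proposition \ref{prop:cacc},
\[
\Big|\int M\,\TT\phi\Big|^2=\Big|\int(\phi-\bar\phi)\,\TT M\Big|^2\lesssim\Big(\frac1\delta+T\Big)\int M|D_v\phi|^2 .
\]
The Riesz representation theorem now gives a vector field $a$ such that
\[
\TT M+\ddiv_v(aM)=0,\qquad\int|a|^2M\lesssim\frac1\delta+T .
\]
It remains to apply {\bf (R3)} to the field $(v,a)$.
\end{proof}

\subsection{The initial layer}
An interpolation between free motion and the curves $X$ may concentrate the density. We prevent this by a random perturbation, whose size is adapted to each curve.

\begin{lemma}\label{lem:noise}
Let $Z$ be a random point of $\T^d\times\R^d$ with density $\nu\in L^q$. Let $\rho>0$ and $e\in\R^{2d}$ be random, with $|e|\le A$ for a constant $A$. Let $\omega$ be uniformly distributed in the unit ball of $\R^{2d}$ and independent of $(Z,\rho,e)$. Then, for every deterministic linear map $P:\R^{2d}\to\R^{2d}$, the point $Z+\rho P(e+\omega)$ has a density whose $L^q$ norm is at most $C(d,q,A)\|\nu\|_q$.
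\end{lemma}

\begin{proof}
Let $\phi\ge0$ be continuous with compact support, and define
\[
\phi_\ell(z)=\sup_{0<\lambda<\ell}\frac1{|B_\lambda|}\int_{B_\lambda}\phi(z+Py)\,dy .
\]
Apply the Hardy--Littlewood maximal inequality in $\R^{2d}$ to $y\mapsto\phi(z+Py)\mathbf 1_{B_{2\ell}}(y)$. This gives
\[
\int_{B_\ell}\phi_\ell(z+Py)^{q'}dy\le C(d,q)\int_{B_{2\ell}}\phi(z+Py)^{q'}dy .
\]
Integrating in $z$ and letting $\ell\to\infty$, we find $\|\phi_\infty\|_{q'}\le C(d,q)\|\phi\|_{q'}$. Averaging first over $\omega$, we obtain
\[
\EE\,\phi\big(Z+\rho P(e+\omega)\big)\le(1+A)^{2d}\,\EE\,\phi_\infty(Z)\le C(d,q,A)\|\nu\|_q\|\phi\|_{q'} .
\]
The claim follows by duality.
\end{proof}

\begin{proposition}\label{prop:upper}
$\VV^\eps-\VV^0\lesssim\sqrt\eps+\eps T$ for all $\eps,T>0$.
\end{proposition}

\begin{proof}
Let $\delta=\sqrt\eps$. If $\delta>T/4$, the claim follows from \eqref{eq:crude}. Otherwise let $X$ be the curve from Corollary \ref{cor:curves}.

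\emph{The competitor.} By {\bf (R3)} and Lemma \ref{lem:ends}, $d_2(m_0,m_\delta)\lesssim\delta$. By gluing, we can define on the same probability space a pair $(Y,W)$ with law $\mu_0$ such that $\EE|X_\delta-Y|^2\lesssim\delta^2$. Here $X$ and $Y$ are lifted to $\R^d$ so that $|X_\delta-Y|$ is their distance on the torus. Put
\[
\rho=1+|W|+\frac{|X_\delta-Y|}\delta+\max_{[\delta,3\delta]}|\dot X| .
\]
We have
\[
\max_{[\delta,3\delta]}|\dot X|^2\lesssim\frac1\delta\int_\delta^{3\delta}|\dot X|^2+\delta\int_\delta^{3\delta}|\ddot X|^2 .
\]
So Lemma \ref{lem:ends} and Corollary \ref{cor:curves} give $\EE\rho^2\lesssim1+\delta T$.

Fix smooth functions $\chi$ and $\psi$ on $[0,\infty)$. Let $\chi=0$ on $[0,2]$ and $\chi=1$ on $[3,\infty)$. Let $\psi$ be supported in $[1,4]$, with $\psi=1$ on $[2,3]$. Let $\omega=(\omega_1,\omega_2)$ be uniform in the unit ball of $\R^{2d}$ and independent of $(X,Y,W)$. With $s=t/\delta$, define
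\[
\gamma(t)=(1-\chi(s))(Y+tW)+\chi(s)X_{t-\delta}+\delta\rho\,\psi(s)(\omega_1+s\omega_2),\qquad0\le t\le T.
\]
This curve is of class $H^2$, starts from the state $(Y,W)$, and equals $X_{t-\delta}$ for $t\ge4\delta$. On $[0,4\delta]$,
\begin{equation}\label{eq:layer}
|\dot\gamma|\lesssim\rho,\qquad|\ddot\gamma|\lesssim\frac\rho\delta+|\ddot X_{t-\delta}|\,\mathbf 1_{\{t>2\delta\}} .
\end{equation}

\emph{Its density.} Let $\mu_t$ be the law of $e_t(\gamma)$. The last term of $\gamma$ contributes $\rho P_t\omega$ to $e_t(\gamma)$, where $P_t$ is a deterministic linear map. We apply Lemma \ref{lem:noise} in three ranges of time.
\begin{itemize}
\item For $t\le2\delta$ take $Z=(Y+tW,W)$ and $e=0$. This gives $\|\mu_t\|_q\lesssim\|\mu_0\|_q$.
\item For $2\delta\le t\le3\delta$ take the same $Z$. Now $P_t\omega=(\delta(\omega_1+s\omega_2),\omega_2)$. The difference $e_t(\gamma)-Z-\rho P_t\omega$ does not depend on $\omega$, and it is $O(\delta\rho)$ in position and $O(\rho)$ in velocity. So it equals $\rho P_te$ with $|e|\lesssim1$. Again $\|\mu_t\|_q\lesssim\|\mu_0\|_q$.
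\item For $3\delta\le t\le4\delta$ take $Z=(X_{t-\delta},\dot X_{t-\delta})$ and $e=0$. This gives $\|\mu_t\|_q\lesssim\|M_{t-\delta}\|_q$ for a.e. $t$.
\end{itemize}
Thus the law of $\gamma$ is admissible.

\emph{Its cost.} By Lemma \ref{lem:ends}, Corollary \ref{cor:curves} and \eqref{eq:layer},
\[
\int_0^{4\delta}E(\mu_t)\,dt\lesssim\delta+\delta\,\EE\rho^2\lesssim\delta+\delta^2T,\qquad\EE\int_0^T|\ddot\gamma|^2dt\lesssim\frac1\delta+T .
\]
Since $\CC(M_t)\ge-C$, we also have
\[
\int_{4\delta}^T\CC(\mu_t)\,dt=\int_{3\delta}^{T-\delta}\CC(M_t)\,dt\le\int_0^T\CC(M_t)\,dt+C\delta .
\]
Adding these bounds gives $\VV^\eps\le\VV^0+C(\delta+\delta^2T+\eps/\delta+\eps T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}($ii$) and ($iii$)]
Let $(u,m)$ be a weak solution, and let $\Delta_t$ be as in Lemma \ref{lem:ver}. Condition (c) and \eqref{eq:J0} give the identity
\[
\VV^\eps-\VV^0=\frac\eps2\iint|\ddot\gamma|^2dt\,d\eta^\eps+\int_\Omega\big(F(\mu^\eps)-F(M)-f(M)(\mu^\eps-M)\big)+\int\Delta_0\,d\eta^\eps .
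\]
All three terms are nonnegative. So \eqref{eq:rate} follows from \eqref{eq:breg} and Proposition \ref{prop:upper}. By \eqref{eq:elem} and \eqref{eq:total},
\begin{equation}\label{eq:L1}
\|\mu^\eps-M\|_q^q\le\|(\mu^\eps)^q-M^q\|_1\lesssim\sigma_\eps+\sqrt{T\sigma_\eps}.
\end{equation}
The integrals $\int_\Omega|v|^2\mu^\eps$ are bounded, by \eqref{eq:CE} and \eqref{eq:crude}. Hence the continuity equations give
\[
\sup_td_1(m^\eps_t,m_t)\le\int_\Omega|v|\,|\mu^\eps-M|\to0 .
\]

For ($iii$), Proposition \ref{prop:eq} and Lemma \ref{lem:ver} show that, for $\eta^\eps$-a.e. $\gamma$,
\[
|u^\eps(t,e_t(\gamma))-u(t,\gamma(t))|\le\Delta_0(\gamma)+\int_0^T\Big(\frac\eps2|\ddot\gamma|^2+|f(\mu^\eps)-f(M)|(s,\gamma,\dot\gamma)\Big)ds .
\]
Integrate with respect to $\eta^\eps$. The first two terms contribute at most $\VV^\eps-\VV^0$. For the third, {\bf (H2)} gives
\[
y\,|f(y)-f(z)|\lesssim y\,|y^{q-1}-z^{q-1}|\le|y^q-z^q| ,
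\]
so \eqref{eq:L1} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:2}}\label{sec:p2}

Players cannot change their velocity much in a time that is small compared with $\sqrt\eps$. This only keeps $\mu^\eps_t$ \emph{weakly} close to $\mu_0$, and a weak limit of Maxwellians need not be a Maxwellian. The spatial estimate in Proposition \ref{prop:cacc} excludes oscillations at the relevant scale.

\begin{proof}[Proof of Theorem \ref{thm:2}]
Constants may now depend on $T$. By \eqref{eq:rate} it suffices to prove the first inequality. Suppose that, along a sequence $\eps\to0$,
\begin{equation}\label{eq:contra}
\big\|(\mu^\eps)^{q/2}-M^{q/2}\big\|_{L^2(\Omega)}^2=o(\sqrt\eps).
\end{equation}
We show that $\mu_0$ is then a Maxwellian.

Fix $\ell\in(0,1)$ and let $\tau=\ell^4\sqrt\eps$. Below, constants do not depend on $\ell$, and $o(1)$ refers to $\eps\to0$ with $\ell$ fixed. Let $S$ denote convolution in $(x,v)$ with a fixed smooth probability kernel, rescaled to have support in $\{|x|\le\ell\tau,\ |v|\le\ell\}$. Let $\nu_t(x,v)=\mu_0(x-tv,v)$. For $\tau<t<2\tau$ write $M_t-\mu_0=A_t+B_t$, where
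\[
A_t=(M_t-SM_t)+S(M_t-\mu_t^\eps),\qquad B_t=S(\mu^\eps_t-\nu_t)+(S\nu_t-\mu_0).
\]

\emph{The term $B_t$ is small in $L^1$.} By \eqref{eq:rate} and the Cauchy--Schwarz inequality,
\[
\int\max_{[0,2\tau]}|\dot\gamma-\dot\gamma(0)|\,d\eta^\eps\lesssim(\tau\eps^{-1/2})^{1/2}=\ell^2 .
\]
Thus $\eta^\eps$ couples $\mu^\eps_t$ with $\nu_t$, with mean displacement $O(\ell^2\tau)$ in $x$ and $O(\ell^2)$ in $v$. A translation by $(y,z)$ changes the kernel of $S$ by $O(|y|/(\ell\tau)+|z|/\ell)$ in $L^1$. Hence $\|S(\mu_t^\eps-\nu_t)\|_1\lesssim\ell$. Translations and free transport are strongly continuous in $L^1$. Therefore
\[
\sup_{\tau<t<2\tau}\|B_t\|_1\le\varpi(\ell)+o(1),\qquad\text{where }\varpi(\ell)\to0\text{ as }\ell\to0 .
\]

\emph{The term $A_t$ is small in $L^q$ on average.} By \eqref{eq:contra}, \eqref{eq:elem} and Lemma \ref{lem:ends},
\[
\frac1\tau\int_\tau^{2\tau}\|M_t-\mu_t^\eps\|_q^q\,dt=o(1).
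\]
By Jensen's inequality and \eqref{eq:elem},
\[
\|M_t-SM_t\|_q^q\le\ell\tau\,\|D_xM_t^q\|_1+\ell\,\|D_vM_t^q\|_1 .
\]
Since $M_t$ has mass one, $\|D_xM_t^q\|_1\lesssim\|D_xM_t^{q-1/2}\|_2$. By Proposition \ref{prop:cacc} with $\delta=\tau$, the mean of this norm over $(\tau,2\tau)$ is $O(1/\tau)$. For the velocity derivative, Lemma \ref{lem:max}(a) applied to $M=\varphi(\Lambda)$ gives
\[
\int|D_vM^q|\,dv\lesssim\int M|D_v\Lambda|\,dv\lesssim w_+^{r-\frac12}\lesssim1+\int M^qdv .
\]
So the mean of $\|D_vM_t^q\|_1$ over $(\tau,2\tau)$ is $O(1)$, by Lemma \ref{lem:ends}. Altogether
\[
\frac1\tau\int_\tau^{2\tau}\|A_t\|_q^q\,dt\le C\ell+o(1).
\]

\emph{Conclusion.} The function $M_t$ is a Maxwellian for a.e. $t$. Take $\ell=1/n$, then $\eps$ small enough, and then a suitable $t_n\in(\tau,2\tau)$. We obtain Maxwellians $M_{t_n}$ with $\|A_{t_n}\|_q+\|B_{t_n}\|_1\to0$. Along a subsequence, $M_{t_n}\to\mu_0$ almost everywhere. By Lemma \ref{lem:max}(c), $\mu_0$ is a Maxwellian.
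\end{proof}

\section{Proof of Theorem \ref{thm:3}}\label{sec:p3}

We omit the fixed point $x$ from the notation. For $p\in\R^d$ and $w>0$ set
\[
L_p(v)=L(v)+p\cdot v+H(p),\qquad\Phi(w,p)=\Psi(H(p)-w,p)=\int F^*(w-L_p(v))\,dv .
\]
The function $L_p$ is nonnegative and vanishes only at $v_*(p)$.

\begin{lemma}\label{lem:MA}
If $\Phi$ does not depend on $p$, then $L$ is a quadratic polynomial.
\end{lemma}

\begin{proof}
By Fubini's theorem,
\[
\Phi(w,p)=\int_0^w\varphi(w-s)\,\big|\{L_p<s\}\big|\,ds .
\]
By Taylor's formula at $v_*(p)$ and uniform convexity, as $s\to0$,
\[
\big|\{L_p<s\}\big|=(1+o(1))\,|B_1|\,(2s)^{d/2}\big(\det D^2L(v_*(p))\big)^{-1/2}.
\]
Hence
\[
1=\lim_{w\to0}\frac{\Phi(w,p)^2}{\Phi(w,0)^2}=\frac{\det D^2L(v_*(0))}{\det D^2L(v_*(p))}.
\]
The map $p\mapsto v_*(p)$ is onto $\R^d$. So $\det D^2L$ is a positive constant, and {\bf (R4)} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
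($iii$)$\Rightarrow$($i$), ($ii$). If $L$ is quadratic with Hessian $G$, then $L_p(v)=\frac12G(v-v_*)\cdot(v-v_*)$. The mass of $\varphi(w-L_p)$ is then an increasing function of $w$ alone. Calling $\overline f$ its inverse, we get $\overline H=H(p)-\overline f(m)$. By symmetry about $v_*$, we also get $\overline b=v_*=-D_p\overline H$.

($ii$)$\Rightarrow$($iii$). The definition of $\overline H$ says that $\partial_w\Phi(H-\overline H,p)=m$. So, under ($ii$), $\partial_w\Phi(\cdot,p)$ is the inverse of $\overline f$ for every $p$. Since $\Phi(0^+,p)=0$, the function $\Phi$ does not depend on $p$. We conclude by Lemma \ref{lem:MA}.

($i$)$\Rightarrow$($iii$). We denote derivatives in $\xi_0$ by the subscript $0$. On $\{\xi_0<H(p)\}$ the function $\Psi$ is $C^2$, with $\Psi_0<0$ and $\Psi_{00}>0$. At $\xi_0=\overline H(p,m)$ we have $m=-\Psi_0$, and therefore
\[
\overline b=\frac{D_p\Psi}{\Psi_0},\qquad-D_p\overline H=\frac{D_p\Psi_0}{\Psi_{00}} .
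\]
Thus ($i$) says that $\partial_{\xi_0}(D_p\Psi/\Psi_0)=0$. In other words, $\overline b$ does not depend on $m$. As $m\to0$ the support of $\MM$ shrinks to $v_*(p)$, so $\overline b=v_*=-D_pH$. It follows that
\[
D_p\Phi=\Psi_0\,D_pH+D_p\Psi=\Psi_0\,(\overline b-v_*)=0,
\]
and Lemma \ref{lem:MA} gives ($iii$).
\end{proof}

\end{document}
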